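\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fdr}{\hat{\alpha}}

\begin{document}

\begin{frontmatter}

\title{On the Benjamini-Hochberg procedure applied to randomized p-values that preserve ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized p-values of discrete tests are exactly uniform under the null, but in multiple testing they can give different decisions on hypotheses with identical data. Mid p-values never do so, but they are not valid p-values. Using one uniform random variable in all tests seems to remove both defects. This paper determines its effect on the false discovery rate (FDR) of the Benjamini-Hochberg procedure at level $\alpha$. With independent data, the worst-case FDR is exactly $\alpha\{1+\log(1/\alpha)\}$, even for Binomial tests or Fisher's exact tests, and no exact randomization that preserves ties does better. With $m$ hypotheses, the worst inflation factor is $(1+o(1))\sqrt{\log m}$. We also find the minimax FDR for every law of the auxiliary variable. It follows that, for $\alpha\le1/4$, the mid p-value is the unique minimax rule among tie-preserving rules whose law has mean at most $1/2$.
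\end{abstract}

\end{frontmatter}

\section{Introduction}

Discrete tests such as the Binomial test (BT) and Fisher's exact test (FET) are often carried out in large numbers, with the false discovery rate (FDR) controlled by the Benjamini-Hochberg (BH) procedure \cite{BH}. Their conventional p-values are conservative, and there are two standard remedies. Let $l$ be the null probability of the outcomes more extreme than the observed one, and $e$ that of the equally extreme outcomes. The randomized p-value is $l+Ue$ with $U$ uniform. When each test receives its own independent $U$, the theory for continuous p-values applies \cite{KL,HP,Habiger}, but one of two hypotheses with identical data may be rejected and the other retained. The mid p-value $l+e/2$ of \cite{Lancaster} treats such hypotheses alike, but it is not super-uniform. Chen and Sarkar \cite{CS} studied the BH procedure on mid p-values of BT's and FET's. They noted that averaging many draws of a randomized p-value returns the mid p-value, and concluded that stability conflicts with the purpose of randomization.

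In this article, we ask whether the conflict remains under a very weak stability requirement: \emph{tied p-values must stay tied}. Mid p-values meet it because they use the same number, $1/2$, in every test. If that common number is drawn uniformly, ties are still preserved and every null p-value is exactly uniform. Does the BH procedure then control the FDR? If not, is there a better way to randomize that preserves ties?

We show that the FDR is not controlled and that, in the worst case, there is no better way. For $m$ independent tests and nominal level $\alpha$, the results are as follows.
\begin{enumerate}
\item If the auxiliary variables have the law of $V$, the smallest worst-case FDR of a tie-preserving rule is exactly $\E\min\{1,\alpha/V\}$. At $\alpha=0.05$ this is about $0.20$ for exactly uniform p-values and $0.10$ for mid p-values. For $\alpha\le1/4$, the mid p-value is the unique minimax rule subject to $\E V\le1/2$.
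\item With a common uniform variable, the FDR is at most $\alpha(2+\sqrt{\log m})$, and the constant $1$ in front of $\sqrt{\log m}$ is optimal for all exact tie-preserving rules. More generally, we find the worst-case FDR to first order when $\alpha\to0$ and $m\to\infty$ at arbitrary rates.
\item If in addition $\log(1/\alpha)=o(\log m)$, the worst-case FDR is asymptotic to $\alpha\min\{\log(1/\alpha),d\log\log m\}$, where $d=1$ for BT's and $d=2$ for FET's with equal group sizes.
\end{enumerate}
The upper bounds are non-asymptotic and also hold under positive regression dependence.

FDR bounds for mid p-values in terms of their null distributions appear in \cite{HG,DDR,CS}. The upper bound $2\alpha$ for mid p-values is not new, since twice a mid p-value is super-uniform; see, e.g., \cite{RHL}. Optimality of the mid p-value for a single test was studied in \cite{HY}, and \cite{HR} reduces the effect of randomization by refining the order of the sample points. Xu and Ramdas \cite{XR} showed that one uniform variable can be shared by all hypotheses in the e-BH and Benjamini-Yekutieli procedures without loss of FDR control. Our results show that this fails for randomized p-values in the BH procedure.

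The expression $\alpha\{1+\log(1/\alpha)\}$ was obtained by Su \cite{Su} in a different problem. There the null p-values are positively dependent, the others may be adversarial functions of them, and the bound is sharp as $\alpha\to0$. Our null p-values violate that dependence condition (see Section~\ref{secMT}), our data are independent, and our bound is sharp at every $\alpha$. Worst cases under conditional independence are studied in \cite{CI}. Sharing $U$ gives conditional independence of a special form, and our lower bounds are attained within that form. We know of no earlier analysis of tie-preserving randomization in the BH procedure.

Section~\ref{secPre} defines tie-preserving rules. Section~\ref{secUp} gives the upper bounds and Section~\ref{secLow} the matching lower bounds. Section~\ref{secFix} shows how FDR control can be restored, and Section~\ref{secDis} contains a discussion.

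\section{Preliminaries}\label{secPre}

\subsection{Notations and conventions}

There are $m$ null hypotheses $H_1,\dots,H_m$. The true ones are indexed by $I_0$, and we put $m_0=|I_0|$, $m_1=m-m_0$, $\pi_0=m_0/m$ and $\pi_1=m_1/m$. The conventional p-value $p_i$ has a finite support $b_{i,1}<b_{i,2}<\cdots$ ending at $1$, and $\Pr(p_i\le b_{i,c})=b_{i,c}$ when $H_i$ is true. We set $b_{i,0}=0$ and say that test $i$ \emph{falls in cell} $c$ if $p_i=b_{i,c}$. The index $i$ is dropped when it is clear. For a general discrete test, a false null may give $p_i$ any distribution on its support.

BT's and FET's are two-sided, and their total counts are held fixed as in \cite{CS}. With total count $M$, the null probability mass function is $f(x)=\binom Mx2^{-M}$ for a BT. For an FET, which always has two groups of equal size $N$ here, it is $f(x)=\binom Nx\binom N{M-x}/\binom{2N}M$. Outcomes with smaller $f(x)$ are more extreme, so the cells are the pairs $\{x,M-x\}$. Under a false null the mass function is proportional to $f(x)r^x$, where $r\ne1$ is the rate ratio or odds ratio. We write $d=1$ for BT's and $d=2$ for FET's. In both cases, Hoeffding's inequality for sampling with or without replacement \cite{Hoeffding} gives
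\begin{equation}\label{eqHoef}
\sum_{x\le M/4}f(x)\le \exp(-M/8).
\end{equation}

\subsection{Tie-preserving rules}

If test $i$ falls in cell $c$, let $l_i=b_{i,c-1}$, $e_i=p_i-l_i$ and
\[
P_i(v)=l_i+ve_i,\qquad 0<v\le1 .
\]
This is increasing in $v$ and in $p_i$, and $P_i(v)\ge\max\{l_i,vp_i\}$.

Let $\nu$ be a probability law on $(0,1]$. A \emph{rule with law} $\nu$ is an array $(V_{i,c})$, independent of the data, in which each entry has law $\nu$. The joint law of the array is otherwise arbitrary. The rule reports $P_i(V_{i,c})$ when test $i$ falls in cell $c$. It is
\begin{itemize}
\item \emph{tie-preserving} if $V_{i,c}=V_{j,c}$ whenever $p_i$ and $p_j$ have the same null distribution;
\item \emph{common} if all $V_{i,c}$ equal one variable $V$;
\item \emph{exact} if $\nu$ is uniform.
\end{itemize}
Conventional and mid p-values are the common rules with $V=1$ and $V=1/2$. Averaging $k$ draws of the exact common rule gives the common rule in which $V$ is a mean of $k$ independent uniforms.

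Exact rules cover every randomization $P_i$ of $p_i$ that satisfies $P_i\le p_i$ and is uniform under the null. Indeed, the events $\{p_i\le b_c\}\subseteq\{P_i\le b_c\}$ then have equal null probabilities. So, given cell $c$, $P_i$ is uniform on $(b_{c-1},b_c]$.

\subsection{Multiple testing based on tie-preserving rules}\label{secMT}

Given ordered p-values $P_{(1)}\le\dots\le P_{(m)}$ and $\alpha\in(0,1)$, let $R$ be the largest $k$ with $P_{(k)}\le k\alpha/m$, or $0$ if there is none. The BH procedure rejects $H_i$ if and only if $P_i\le\alpha\max\{R,1\}/m$. It makes $R$ rejections, and $R$ is non-increasing in each p-value. Its false discovery proportion (FDP) is the number of rejected true nulls divided by $\max\{R,1\}$. Its FDR $\fdr$ is the expectation of the FDP over both the data and the rule.

\begin{lemma}\label{lmCells}
Suppose all tests have the same null distribution and the rule is tie-preserving, with $V_c=V_{i,c}$. Let $Q_c=b_{c-1}+V_c(b_c-b_{c-1})$. Let $S_c$ be the number of tests, and $Z_c$ the number of true nulls, that fall in cells $1,\dots,c$. Then the BH procedure rejects exactly the tests in cells $1,\dots,C$, where
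\[
C=\max\{c:Q_c\le\alpha S_c/m\}
\]
and $C=0$ if the set is empty. If $C\ge1$, the FDP is $Z_C/S_C$.
\end{lemma}

\begin{proof}
The $Q_c$ are positive and strictly increasing. If $Q_c\le\alpha S_c/m$, then $S_c\ge1$ and $P_{(S_c)}\le Q_c$, so $R\ge S_c$. Conversely, if $R\ge1$, then $P_{(R)}=Q_c$ for some $c$. The maximality of $R$ gives $R=S_c$, and hence $Q_c\le\alpha S_c/m$. Therefore $R=S_C$, with $S_0=0$.
\end{proof}

Two tests already show that the exact common rule can fail. Take two independent BT's with $M=6$, both nulls true, and $\alpha=1/16$. Here $b_1=2/64$ and $b_2=14/64$. At least one test falls in cell $1$ with probability $63/1024$, and then there is a rejection. Otherwise there is a rejection exactly when both tests fall in cell $2$ and $V\le1/6$, which has probability $6/1024$. So $\fdr=69/1024>\alpha$, whereas mid p-values give $63/1024<\alpha$. In particular, the Simes inequality fails for these null p-values, so they do not satisfy the positive dependence condition of \cite{Su}.

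\section{Non-asymptotic FDR bounds for common rules}\label{secUp}

In this section we assume that the conventional p-values satisfy the PRDS condition of \cite{BY}. That is, for each $i\in I_0$ and each increasing set $\mathcal A$, the probability $\Pr\{(p_1,\dots,p_m)\in\mathcal A\mid p_i=b_{i,c}\}$ is non-decreasing in $c$. Independent tests satisfy this condition.

Let $q_i(v)=\E[\ind\{H_i\text{ is rejected}\}/\max\{R,1\}]$ for the BH procedure applied to $\{P_j(v)\}_{j=1}^m$. Given $V=v$, the FDR of a common rule is $\sum_{i\in I_0}q_i(v)$.

\begin{lemma}\label{lmW}
For each $i\in I_0$ there is a random step function $w:(0,1]\to(0,1]$ such that
\begin{equation}\label{eqW}
q_i(v)\le\frac{\alpha}{m}\,\E\frac1{w(v)}\qquad\text{for all }v,
\end{equation}
and every realization of $w$ has the following properties.
\begin{enumerate}
\item[(i)] $w(v)\ge v$ for all $v$.
\item[(ii)] The product of the distinct values of $w$, with the smallest omitted, is at least $1/m$.
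\item[(iii)] If $B\ge1$ and $b_c\le Bb_{c-1}$ for all $c\ge2$ with $b_c>\alpha/m$, then $\int_0^1dv/w(v)\le2+\log B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Strassen's theorem \cite{Strassen}, two stochastically ordered laws on a finite subset of $\mathbb R^m$ have a coupling that is ordered coordinatewise. Chaining such couplings gives random vectors $Y^1\le Y^2\le\cdots$, where $Y^c$ has the law of $(p_1,\dots,p_m)$ given $p_i=b_c$.

Let $t(v,c)\in[\alpha/m,\alpha]$ be the value of $\alpha\max\{R,1\}/m$ when the conventional p-values are $Y^c$ and $V=v$. It is non-increasing in both arguments, while $x(v,c)=b_{c-1}+v(b_c-b_{c-1})$ is increasing in both. So the cells with $x(v,c)\le t(v,c)$ form a set $\{1,\dots,c(v)\}$, where $c(v)\ge0$ is non-increasing in $v$. We have
\begin{equation}\label{eqQ}
q_i(v)=\frac\alpha m\,\E\sum_{c\le c(v)}\frac{b_c-b_{c-1}}{t(v,c)} .
\end{equation}

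Fix a realization of $(Y^c)$. For each $c\ge1$ in the range of $c(\cdot)$, let $t_c=\min\{t(v,c):c(v)=c\}$. Suppose the minimum is attained at $v'$. If $c(v)=c$ and $v''=\max\{v,v'\}$, then
\begin{equation}\label{eqT}
t_c\ge t(v'',c)\ge x(v'',c)\ge x(v,c)\ge\max\{b_{c-1},vb_c\}.
\end{equation}
Define $w_c=\min\{1,t_c/b_c\}$, $w_0=1$ and $w(v)=w_{c(v)}$. The sum in \eqref{eqQ} is empty or at most $b_{c(v)}/t_{c(v)}$, which gives \eqref{eqW}. Property (i) follows from \eqref{eqT}.

Let $c_1<\dots<c_k$ be the values of $c(\cdot)$ with $w_c<1$. By \eqref{eqT}, $b_{c_j}\le t_{c_{j+1}}$, so
\[
\prod_{j<k}w_{c_j}=\prod_{j<k}\frac{t_{c_j}}{b_{c_j}}\ge\prod_{j<k}\frac{t_{c_j}}{t_{c_{j+1}}}\ge\frac1m .
\]
Omitting the smallest of the $w_{c_j}$ instead of the last one cannot decrease the product, and neither can deleting repeated values. This proves (ii).

Finally, the set $\{v:c(v)=1\}$, if non-empty, lies in $(0,w_1]$ by (i). So it contributes at most $1$ to the integral in (iii). Outside this set, either $w(v)=1$, or $w(v)=t_c/b_c$ with $c\ge2$ and $b_c>t_c\ge\alpha/m$. In the latter case $w(v)\ge b_{c-1}/b_c\ge1/B$. The rest of the integral is therefore at most $\int_0^1\min\{B,1/v\}\,dv=1+\log B$.
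\end{proof}

Lemma~\ref{lmW} describes how the FDR is inflated. A small value $v$ can multiply it by as much as $1/v$. Each distinct inflation factor except the largest uses up the same factor in the range of the BH threshold, and that range is only $[\alpha/m,\alpha]$.

\subsection{Bounds associated with arbitrary discrete tests}

For $V$ with law $\nu$, put
\[
D_\nu(\alpha)=\E\min\{1,\alpha/V\}.
\]
For uniform $\nu$ this equals $\alpha\{1+\log(1/\alpha)\}$. Let $\psi(x)=1-x+x\log x$ on $[0,1]$ and $\psi(x)=0$ for $x>1$. For $\mu\in[0,1]$, let
\[
\chi(\mu)=\int_\mu^1\psi(x)\,dx=\frac14-\mu+\frac34\mu^2-\frac12\mu^2\log\mu .
\]
Both functions are non-increasing, and both are positive on $[0,1)$. Write $A=\log(1/\alpha)$ and $L=\log m$, and define
\begin{equation}\label{eqPsi}
\Psi(A,L)=\min_{0\le\mu\le1}\Big\{\mu A+2\sqrt{L\chi(\mu)}\Big\}.
\end{equation}

\begin{lemma}\label{lmPsi}
We have $0.3\min\{A,\sqrt L\}\le\Psi(A,L)\le\min\{A,\sqrt L\}$. Further, $\Psi(A,L)=\sqrt L$ if $A\ge2\sqrt L$, and $\Psi(A,L)/A\to1$ if $A/\sqrt L\to0$.
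\end{lemma}

\begin{proof}
The upper bound comes from $\mu=1$ and $\mu=0$. For the lower bound, treat $\mu\ge1/2$ and $\mu\le1/2$ separately and use $2\sqrt{\chi(1/2)}>0.3$. For $\mu\le1/2$,
\[
\chi(\mu)-(1/2-\mu)^2=\tfrac12\mu^2\{\log(1/\mu)-1/2\}\ge0 .
\]
So $2\mu+2\sqrt{\chi(\mu)}\ge1$ on $[0,1]$, which gives the second claim. If $A/\sqrt L\to0$ and $\mu_0<1$ is fixed, then eventually $2\sqrt{L\chi(\mu_0)}\ge A$, and hence $\Psi(A,L)\ge\mu_0A$.
\end{proof}

\begin{theorem}\label{thUp}
Under PRDS, the common rule with law $\nu$ satisfies $\fdr\le D_\nu(\pi_0\alpha)$. The exact common rule also satisfies
\[
\fdr\le\pi_0\alpha\big(2+\sqrt{\log m}\big)\qquad\text{and}\qquad\fdr\le\alpha\{3+\Psi(A,L)\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eqW} and Lemma~\ref{lmW}(i), the FDR given $V=v$ is at most $\min\{1,\pi_0\alpha/v\}$. This proves the first claim.

Now let $V$ be uniform and $a\in\{0,\alpha\}$. Fix a realization of $w$. Let $z_1<\dots<z_s=1$ be its values on $(a,1]$, and put $z_0=a$. By Lemma~\ref{lmW}(i), $z_1>a$ and $w(v)\ge z_k$ for $v\in(z_{k-1},z_k]$. With $y_j=z_{j+1}/z_{j+2}$ for $1\le j\le s-2$, we get
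\begin{equation}\label{eqInt}
\int_a^1\frac{dv}{w(v)}\le\sum_{k=1}^s\Big(1-\frac{z_{k-1}}{z_k}\Big)\le2+\sum_j(1-y_j).
\end{equation}
Lemma~\ref{lmW}(ii) gives
\[
\sum_jj\log(1/y_j)=\sum_{k\ge2}\log(1/z_k)\le L .
\]
For $x>0$, the maximum of $1-y+x\log y$ over $y\in(0,1]$ is $\psi(x)$. Apply this with $x=\mu+\lambda j$, where $\mu\in[0,1]$ and $\lambda>0$. Since $\sum_{j\ge1}\psi(\mu+\lambda j)\le\chi(\mu)/\lambda$, we obtain
\[
\sum_j(1-y_j)\le\mu\sum_j\log(1/y_j)+\lambda L+\frac{\chi(\mu)}\lambda .
\]
The infimum over $\lambda$ of the last two terms is $2\sqrt{L\chi(\mu)}$.

For $a=0$, take $\mu=0$. Then \eqref{eqInt} is at most $2+\sqrt L$, and integrating \eqref{eqW} proves the second claim. For $a=\alpha$, we have $\sum_j\log(1/y_j)\le A$, so \eqref{eqInt} is at most $2+\Psi(A,L)$. The event $V\le\alpha$ contributes at most $\alpha$ to the FDR, and the third claim follows.
\end{proof}

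\subsection{Bounds associated with Binomial and Fisher's exact tests}

For BT's and FET's, consecutive support points above $\alpha/m$ cannot be very far apart. This gives a much slower growth in $m$.

\begin{proposition}\label{prUp}
Suppose PRDS holds and all tests are BT's ($d=1$) or all are FET's ($d=2$), with arbitrary total counts. Then the exact common rule satisfies
\[
\fdr\le\pi_0\alpha\big[2+d\log\{10\log(2m/\alpha)\}\big].
\]
\end{proposition}

\begin{proof}
For an FET we may assume $M\le N$, after exchanging successes and failures if necessary. Cell $c$ is then $\{x,M-x\}$ with $x=c-1\le M/2$. Let $x\ge1$. For a BT, $f(x)/f(x-1)=(M-x+1)/x$. For an FET,
\[
\frac{f(x)}{f(x-1)}=\frac{M-x+1}{x}\cdot\frac{(N-M)+M-x+1}{(N-M)+x}\le\Big(\frac{M-x+1}x\Big)^2 .
\]
Since $b_{c-1}\ge2f(x-1)$ and $b_c-b_{c-1}\le2f(x)$, we get $b_c/b_{c-1}\le1+(M/x)^d$.

Put $y=\log(2m/\alpha)>\log2$ and suppose $b_c>\alpha/m$. If $x>M/4$, then $M/x<4<8y$. If $x\le M/4$, then $b_c\le2\exp(-M/8)$ by \eqref{eqHoef}, so $M/x\le M<8y$. In both cases $b_c/b_{c-1}\le1+(8y)^d\le(10y)^d$. Now apply Lemma~\ref{lmW}(iii) with $B=(10y)^d$.
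\end{proof}

\section{Matching lower bounds for all tie-preserving rules}\label{secLow}

In each construction below, the tests are independent and have a common null distribution. They are chosen before the rule. The bounds therefore hold even if the joint law of $(V_c)$ is tailored to the true distribution of the data.

\subsection{Lower bounds for Binomial and Fisher's exact tests}

\begin{proposition}\label{prLow}
Fix $\delta\in(0,1)$, and let $\alpha=\alpha_m$ satisfy $\log(1/\alpha)=o(\log m)$. Put $\beta=(\log m)^{-d(1-\delta)}$. For all large $m$ there are $m$ independent BT's ($d=1$), or FET's ($d=2$), on which every tie-preserving rule with any law $\nu$ satisfies
\[
\fdr\ge(1-\delta)\,\alpha\,\E\frac1{\max\{V,\alpha+\beta\}},\qquad V\sim\nu .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1/8)$ with $(1-2\varepsilon)^3>1-\delta$. Let $r=1-\varepsilon$ and $n=\lfloor\log m/\log8\rfloor$. Give every test the total count $M=n$, and for FET's take $N=n$. Then $f(x)$ is proportional to $\binom nx^d$, and $f(0)\ge4^{-n}$. Every false null has mass function $f(x)r^x/\zeta$, where by \eqref{eqHoef}
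\[
4^{-n}\le\zeta=\sum_xf(x)r^x\le r^{n/4}+\exp(-n/8).
\]
Take $m_1=\lceil4\zeta m/\alpha\rceil$. Since $\zeta m\ge2^n$ and $\zeta/\alpha\to0$, we have $\alpha\pi_1=(4+o(1))\zeta$ and $\pi_0\to1$.

First we compute the mean counts. The likelihood ratio of cell $c$ is $\Lambda_c=(r^{c-1}+r^{n-c+1})/(2\zeta)$, which decreases in $c$. So does its average $\bar\Lambda_c=b_c^{-1}\sum_{k\le c}(b_k-b_{k-1})\Lambda_k$, and so does
\[
w_c=\frac{\alpha\,\E S_c}{mb_c}=\alpha\pi_0+\alpha\pi_1\bar\Lambda_c .
\]
Let $K$ be the least integer with $2r^{K-1}\le\beta$. Then $K=O(\log n)$ and $2r^{K-1}>r\beta$. Put $s=\{K/(n-K)\}^d$, so that $s=o(\beta)$. We have $f(x-1)\le sf(x)$ for $1\le x<K$, and hence $b_{c-1}\le sb_c$ for $c\le K$. The weight of cell $c-j$ in $\bar\Lambda_c$ is thus at most $s^j$, which gives
\[
r^{c-1}\le2\zeta\bar\Lambda_c\le(1+r^{n-2K})\,r^{c-1}\sum_{j\ge0}(s/r)^j,\qquad c\le K .
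\]
Therefore $w_c=(1+o(1))(\alpha+2r^{c-1})$ uniformly in $c\le K$. With $\theta=1-2\varepsilon$, it follows for large $m$ that
\begin{equation}\label{eqFour}
s\le\varepsilon w_K,\quad\theta w_1\ge1,\quad\theta w_K\le\alpha+\beta,\quad w_{c+1}\ge\theta w_c\ \ (c<K).
\end{equation}

Next, let $G$ be the event that, for every cell $c$, both $S_c$ and $Z_c$ lie between $1-\varepsilon$ and $1+\varepsilon$ times their means. Each is a sum of independent indicators with mean at least $m_0b_1\ge2^n$. Chebyshev's inequality gives $\Pr(G)\ge1-(n+2)\varepsilon^{-2}2^{-n}\to1$.

Suppose $G$ occurs. If $c\le K$ and $V_c\le\theta w_c$, then
\[
Q_c\le(s+V_c)b_c\le(1-\varepsilon)w_cb_c\le\alpha S_c/m ,
\]
so $C\ge c$ in Lemma~\ref{lmCells}. Put $h_c=1/w_c$ and $h_0=0$; this sequence is increasing. On $G$ the FDP is at least $\theta\pi_0\alpha h_C$, and
\[
h_C\ge\sum_{c=1}^K(h_c-h_{c-1})\ind\{V_c\le\theta w_c\}.
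\]
The expectation of the right side depends only on the marginal law $\nu$. Since $G$ is independent of $(V_c)$,
\[
\fdr\ge\theta\pi_0\alpha\Pr(G)\,\E\sum_{c=1}^K(h_c-h_{c-1})\ind\{V\le\theta w_c\}.
\]
The last sum equals $h_k$, where $k$ is the largest $c\le K$ with $V\le\theta w_c$. By \eqref{eqFour}, such a $k$ exists, $V>\theta^2w_k$ if $k<K$, and $\alpha+\beta\ge\theta w_k$ if $k=K$. So $h_k\ge\theta^2/\max\{V,\alpha+\beta\}$. The claim follows because $\theta^3\pi_0\Pr(G)>1-\delta$ for large $m$.
\end{proof}

The configuration in Proposition~\ref{prLow} is a simple one. All tests have the same total count, and a small fraction of them share one alternative close to the null.

\begin{theorem}\label{thMinimax}
Consider independent BT's ($d=1$) or independent FET's ($d=2$).
\begin{enumerate}
\item[(a)] Fix $\alpha\in(0,1)$ and $\nu$. The supremum of $\fdr$ over all $m$ and all configurations is at least $D_\nu(\alpha)$ for every tie-preserving rule with law $\nu$. It equals $D_\nu(\alpha)$ for the common rule. The same holds if the supremum is taken over all discrete tests satisfying PRDS.
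\item[(b)] Let $\alpha\to0$ and $m\to\infty$ with $\log(1/\alpha)=o(\log m)$. For the exact common rule, the supremum of $\fdr$ over configurations of $m$ tests is
\[
(1+o(1))\,\alpha\min\{\log(1/\alpha),\,d\log\log m\}.
\]
No exact tie-preserving rule has an asymptotically smaller supremum.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem~\ref{thUp} and Proposition~\ref{prUp}. For fixed $\alpha$, the bound in Proposition~\ref{prLow} is at least $(1-\delta)D_\nu(\alpha)\alpha/(\alpha+\beta)$. Letting $m\to\infty$ and then $\delta\to0$ proves (a).

For uniform $V$ and $\alpha+\beta\le1$, the expectation in Proposition~\ref{prLow} is
\[
1+\log\frac1{\alpha+\beta}\ge\min\{\log(1/\alpha),\,d(1-\delta)\log\log m\}.
\]
Since $\delta$ is arbitrary, (b) follows.
\end{proof}

\begin{corollary}\label{coMid}
In the setting of Theorem~\ref{thMinimax}(a), the conventional p-value is the only tie-preserving rule with which the BH procedure always controls the FDR at $\alpha$. If $\alpha\le1/4$, the mid p-value has worst-case FDR $2\alpha$, and every other tie-preserving rule with $\E V\le1/2$ has a strictly larger worst-case FDR.
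\end{corollary}

\begin{proof}
We have $\min\{1,\alpha/v\}>\alpha$ for $v<1$, which gives the first claim. If $\alpha\le1/4$, then $\min\{1,\alpha/v\}\ge4\alpha(1-v)$ on $(0,1]$, with equality only at $v=1/2$. Hence $D_\nu(\alpha)\ge4\alpha(1-\E V)\ge2\alpha$, with equality throughout only if $V=1/2$ almost surely.
\end{proof}

The condition $\E V\le1/2$ says that the reported p-value has null mean at most $1/2$, so that it is not conservative on average. Under this condition, the mid p-value is safer in the worst case than every exactly uniform p-value that preserves ties. At $\alpha=0.05$, one common uniform draw has worst-case FDR $0.1998$. The average of two draws has $4\alpha\log2-2\alpha^2\approx0.1336$, and the value tends to $0.1$ as the number of draws grows. Thus the averaging considered in \cite{CS}, which destroys exactness, lowers the worst-case FDR once the draws are shared.

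\subsection{Lower bounds for arbitrary discrete tests}

To match the bound $\sqrt{\log m}$ we need cells that may contain very few true nulls. Their counts do not concentrate, so a different argument is required.

\begin{lemma}\label{lmLow}
Let $K\ge3$ be an integer, $\varepsilon=K^{-2}$ and $1=w_1\ge\dots\ge w_K>0$. Suppose
\begin{equation}\label{eqCond}
\alpha\le\varepsilon^2w_K\qquad\text{and}\qquad m\ge\varepsilon^{-3}\prod_{c=1}^{K-1}\frac2{\varepsilon w_c}.
\end{equation}
Then there are $m$ independent discrete tests on which every exact tie-preserving rule satisfies
\[
\fdr\ge\alpha\Big\{\sum_{c=2}^K\Big(1-\frac{w_c}{w_{c-1}}\Big)-5\Big\}.
\]
\end{lemma}

\begin{proof}
Let $N_0=0$, $N_1=\varepsilon^{-2}$ and $N_{c+1}=\lceil N_c/(\varepsilon w_c)\rceil$ for $1\le c<K$. By \eqref{eqCond}, $N_K\le\varepsilon m$. For $c\le K$ put
\[
t_c=\alpha N_c/m\qquad\text{and}\qquad b_c=t_c/w_c ,
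\]
and put $b_{K+1}=1$. Then $b_{c-1}\le\varepsilon t_c<b_c$ for $c\le K$, and $b_K\le\varepsilon^3<1$. Give all tests the support $b_1,\dots,b_{K+1}$. Take $N_K$ false nulls, of which $N_c-N_{c-1}$ fall in cell $c$ with probability one. Thus $m_0\ge(1-\varepsilon)m$, and $S_c=N_c+Z_c$ for $c\le K$.

Let $G=\{Z_k\le\varepsilon N_k\text{ for all }k\le K\}$. Given that a specified true null falls in cells $1,\dots,c$, the mean of $Z_k$ is at most
\[
1+mb_k=1+\alpha N_k/w_k\le2\varepsilon^2N_k .
\]
By Markov's inequality, the conditional probability of $G$ is at least $1-2\varepsilon K=1-2/K$. Summing over the true nulls gives
\begin{equation}\label{eqZ}
\E[Z_c\ind_G]\ge(1-2/K)\,m_0b_c\ge(1-\varepsilon)(1-2/K)\,\alpha N_c/w_c .
\end{equation}

Let $J$ be the largest $c\le K$ with $V_c\le(1-\varepsilon)w_c$, or $0$ if there is none. For $1\le c\le K$, define the disjoint events
\[
E_c=\{J=c,\ V_k>(1+\varepsilon)w_k\text{ for }c<k\le K,\ V_{K+1}>\alpha\}.
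\]
Each $V_k$ is uniform. So, whatever their joint law,
\begin{equation}\label{eqE}
\Pr(E_c)\ge\Pr(J=c)-\sum_{k=c+1}^K2\varepsilon w_k-\alpha\ge\Pr(J=c)-2w_c/K .
\end{equation}
On $E_c\cap G$ we have $Q_c\le b_{c-1}+V_cb_c\le t_c\le\alpha S_c/m$. We also have $Q_k\ge V_kb_k>(1+\varepsilon)t_k\ge\alpha S_k/m$ for $c<k\le K$, and $Q_{K+1}>\alpha$. Hence $C=c$ in Lemma~\ref{lmCells}, and the FDP is at least $Z_c/\{(1+\varepsilon)N_c\}$.

The events $E_c$ are independent of the data. So \eqref{eqZ} and \eqref{eqE} give
\[
\fdr\ge(1-\varepsilon)^2(1-2/K)\,\alpha\Big\{\sum_{c=1}^K\frac{\Pr(J=c)}{w_c}-2\Big\}.
\]
Write $\Sigma=\sum_{c=2}^K(1-w_c/w_{c-1})$. Since $\Pr(J\ge c)\ge(1-\varepsilon)w_c$, summation by parts yields
\[
\sum_{c=1}^K\frac{\Pr(J=c)}{w_c}\ge\sum_{c=2}^K\Pr(J\ge c)\Big(\frac1{w_c}-\frac1{w_{c-1}}\Big)\ge(1-\varepsilon)\Sigma .
\]
Finally, $(1-\varepsilon)^3(1-2/K)\ge1-3/K$ and $\Sigma\le K$. Thus $\fdr\ge\alpha(\Sigma-5)$.
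\end{proof}

\begin{theorem}\label{thSharp}
Let $\alpha\to0$ and $m\to\infty$ at arbitrary rates. There are $m$ independent discrete tests on which every exact tie-preserving rule satisfies
\[
\fdr\ge(1-o(1))\,\alpha\,\Psi(\log(1/\alpha),\log m).
\]
Consequently, the supremum $W(m,\alpha)$ of the FDR of the exact common rule over $m$ independent discrete tests satisfies
\[
\frac{W(m,\alpha)}{\alpha\,\Psi(\log(1/\alpha),\log m)}\to1\qquad\text{and}\qquad\sup_{0<\alpha<1}\frac{W(m,\alpha)}\alpha=(1+o(1))\sqrt{\log m}.
\]
\end{theorem}

\begin{proof}
Fix $\mu\in[0,1)$ and $\delta\in(0,1/2)$. Suppose $\kappa\to\infty$ is such that eventually
\begin{equation}\label{eqKappa}
\kappa\psi(\mu)\le(1-\delta)A\qquad\text{and}\qquad\kappa^2\chi(\mu)\le(1-\delta)L .
\end{equation}
Take $K=\lfloor(1-\mu)\kappa\rfloor$, $w_1=1$ and $w_{c+1}=w_c(1-c/\kappa)$ for $c<K$. Comparing sums with integrals gives
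\[
\log\frac1{w_c}\le-\int_0^c\log\Big(1-\frac x\kappa\Big)dx=\kappa\psi\Big(1-\frac c\kappa\Big)\le\kappa\psi(\mu),\qquad c\le K,
\]
and
\[
\sum_{c<K}\log\frac1{w_c}\le\int_0^K\kappa\psi\Big(1-\frac x\kappa\Big)dx\le\kappa^2\chi(\mu).
\]
By \eqref{eqKappa}, $\log K=o(A)$ and $K\log K=o(L)$. So \eqref{eqCond} holds eventually, and Lemma~\ref{lmLow} gives
\begin{equation}\label{eqGain}
\frac{\fdr}\alpha\ge\frac{K(K-1)}{2\kappa}-5=(1+o(1))\frac{\kappa(1-\mu)^2}2 .
\end{equation}

It remains to choose $\mu$ and $\kappa$. It suffices to do so along subsequences on which $A/\sqrt L$ tends to a limit $\gamma\in[0,\infty]$. We use the identity
\[
(1-\mu)^2/2=\mu\psi(\mu)+2\chi(\mu),
\]
together with $\psi(\mu)\sim(1-\mu)^2/2$ and $\chi(\mu)\sim(1-\mu)^3/6$ as $\mu\to1$.

Suppose $\gamma>0$. The function $\psi/\sqrt\chi$ is continuous on $[0,1)$, equals $2$ at $0$, and tends to $0$ at $1$. Take $\mu=0$ if $\gamma\ge2$, and otherwise take $\mu$ with $\psi(\mu)/\sqrt{\chi(\mu)}=\gamma$. Then $\kappa=(1-2\delta)\sqrt{L/\chi(\mu)}$ satisfies \eqref{eqKappa}. By the identity, the right side of \eqref{eqGain} is
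\[
(1-2\delta+o(1))\Big\{\mu A+2\sqrt{L\chi(\mu)}\Big\}\ge(1-2\delta+o(1))\Psi(A,L).
\]

Suppose $\gamma=0$. Take $\mu$ so close to $1$ that $(1-\mu)^2/2\ge(1-\delta)\psi(\mu)$, and let $\kappa=(1-\delta)A/\psi(\mu)$. Then \eqref{eqKappa} holds because $A^2=o(L)$. The right side of \eqref{eqGain} is at least $(1-2\delta+o(1))A$, and $A\ge\Psi(A,L)$.

Since $\delta$ is arbitrary, the lower bound follows. By Lemma~\ref{lmPsi}, $\Psi(A,L)\to\infty$, so Theorem~\ref{thUp} gives the limit for $W(m,\alpha)$. For the last claim, combine the bound $2+\sqrt L$ of Theorem~\ref{thUp} with the choice $A=2\sqrt L$.
\end{proof}

By Lemma~\ref{lmPsi}, the worst inflation factor is asymptotic to $\log(1/\alpha)$ when $\log(1/\alpha)=o(\sqrt{\log m})$. It is asymptotic to $\sqrt{\log m}$ when $\log(1/\alpha)\ge2\sqrt{\log m}$. Formula \eqref{eqPsi} gives the transition between these two regimes.

\section{Restoring FDR control}\label{secFix}

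The inflation arises because the BH threshold reacts to the shared variable. It disappears if the threshold is fixed before that variable is drawn. The next statement is a version of the self-consistency argument of Blanchard and Roquain \cite{BR}. Let $g_i(t)=\min\{1,\max\{t-l_i,0\}/e_i\}$ be the conditional probability, given the data, that an exactly randomized p-value is at most $t$.

\begin{proposition}\label{prFix}
Assume PRDS. Let $\hat r\in\{1,\dots,m\}$ be a non-increasing function of $(p_1,\dots,p_m)$, and let $T=\alpha\hat r/m$. Suppose a procedure rejects each $H_i$ with conditional probability at most $g_i(T)$, and always makes either no rejection or at least $\hat r$ rejections. Then its FDR is at most $\pi_0\alpha$.
\end{proposition}

\begin{proof}
Fix $i\in I_0$. Let $t(c)$ be the value of $T$ at the vector $Y^c$ from the proof of Lemma~\ref{lmW}; it is non-increasing in $c$. Writing $|\cdot|$ for length, the contribution of $H_i$ to the FDR is at most
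\[
\E\frac{g_i(T)}{\hat r}=\frac\alpha m\,\E\sum_c\frac{|(b_{c-1},b_c]\cap(0,t(c)]|}{t(c)} .
\]
Let $k$ be the largest $c$ with $b_{c-1}<t(c)$. The terms with $c>k$ vanish. The other terms have denominators at least $t(k)$, and their numerators add up to at most $t(k)$. So the sum is at most $1$.
\end{proof}

Proposition~\ref{prFix} yields two procedures, each using a single uniform variable $U$.

For the first, let $\hat r$ be the number of BH rejections on the conventional p-values, or $1$ if there are none, and reject $H_i$ when $P_i(U)\le T$. This preserves ties and keeps every conventional BH discovery. It is analogous to the adaptive rounding of e-values in \cite{XR}.

For the second, let $\hat r$ be the largest $r\le m$ with $\sum_ig_i(\alpha r/m)\ge r$, or $1$ if there is none. This averages the rejection counts over the randomization, instead of averaging the p-values. Lay half-open intervals of lengths $g_i(T)$ end to end, and reject $H_i$ when its interval contains a point of $U+\mathbb Z$, as in systematic sampling \cite{Madow}. The number of rejections is $\sum_ig_i(T)$ rounded up or down, so Proposition~\ref{prFix} applies. This procedure may split ties. However, its threshold is the same in every run, and its number of discoveries varies by at most one.

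\section{Discussion}\label{secDis}

Exact uniformity of the null p-values, equal treatment of ties, and FDR control by the BH procedure cannot all hold for discrete tests, even with independent data. Any two of them can. Independent randomization gives up equal treatment, conventional p-values give up uniformity, and a common uniform variable gives up FDR control. Theorems~\ref{thMinimax} and~\ref{thSharp} measure this last loss, and Corollary~\ref{coMid} gives a minimax reason to prefer the mid p-value when ties must be preserved.

Other tie-preserving rules can be much worse than the common rule. Suppose the $V_c$ are independent uniforms, all nulls are true, the tests are independent, and $b_c=(\alpha/4)^{K-c}$ for $1\le c\le K$. Then $S_c/m\to b_c$ in probability, and $Q_c\le3\alpha b_c/4$ whenever $V_c\le\alpha/2$. By Lemma~\ref{lmCells}, the FDR is asymptotically at least $1-(1-\alpha/2)^K$, which is close to $1$ for large $K$.

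Our lower bounds describe worst cases with fixed total counts. Proposition~\ref{prUp} shows that, for small $\alpha$, BT's and FET's come close to $\alpha\{1+\log(1/\alpha)\}$ only when $m$ is very large. We have not determined the worst case when the totals are random, or when the BH procedure is combined with an estimator of $\pi_0$. Also, Corollary~\ref{coMid} compares rules that use one law $\nu$ in all cells, and its uniqueness claim is limited to that class.

\end{document}
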